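# Exact Class Discovery for DNA Copy Number Data in Time Near-Linear in the Number of Probes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A copy number aberration that recurs in a cohort of tumors occupies an interval $I$ of probes and affects an unknown class $C$ of samples. Lipson *et al.* (2006) proposed to locate it by maximizing $\varphi(I,C)=\sum_{i\in I,s\in C}w_{s,i}/\sqrt{|I||C|}$. For $n$ probes and $m$ samples, their approximation scheme reaches a fraction $1-\delta$ of the optimum in time $O(nm\,\delta^{-4}\log m)$. The case of a fixed class was later solved exactly in linear time, but the exact bounds we know for the general problem are quadratic in $n$ or exponential in $m$. We give a deterministic algorithm that finds an exactly optimal pair $(I,C)$ in worst-case time $O(nm^3\log^4 n)$. With other parameters, it is an approximation scheme with running time $O(nm\,\delta^{-1}\log^4(1/\delta))$. We also show that the exponents are best possible if the Orthogonal Vectors conjecture holds. Under that conjecture, for constants $\mu,\nu\ge0$, time $nm^{\mu}\delta^{-\nu}$ is attainable up to logarithmic factors if and only if $\mu\ge1$ and $\mu+2\nu\ge3$.

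**Key words:** copy number, class discovery, interval scores, approximation, fine-grained complexity.

## 1. INTRODUCTION

Gains and losses of DNA that are shared by several tumors point to genes involved in the disease. Such an event is rarely present in a whole cohort, so its boundaries and its carriers have to be inferred together. Lipson *et al.* (2006) called this task *class discovery*. Given a matrix of signals for $m$ samples at $n$ ordered probes, one seeks the interval of probes and the subset of samples whose total signal, divided by the square root of the number of entries, is largest. For $m=1$, this is the problem of finding the best interval in a single sample or in a fixed set of samples.

The main result of Lipson *et al.* is an approximation scheme that is linear in $n$. Their Theorem 2 states it for a fixed set of samples, and their Theorem 3 for the general problem. It reaches a fraction $1-\sqrt{2\epsilon(2+\epsilon)}$ of the optimum by scoring $O(n\epsilon^{-2})$ intervals that are chosen in advance. For relative error $\delta$, class discovery then takes time $O(nm\,\delta^{-4}\log m)$. Counting each integer interval only once improves this to $O(nm\,\delta^{-2}\log m)$. Preselected families of intervals are also standard in multiscale testing (Arias-Castro *et al.*, 2005; Chan and Walther, 2015). Lipson *et al.* gave exact algorithms as well, but noted that they could not prove a subquadratic bound for them.

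For a fixed set of samples, the question has since been settled. Bernholt and Hofmeister (2006) and Bernholt *et al.* (2009) use planar convex hulls to find the exact optimum in $O(n)$ time, which cannot be improved. Applied to every class in turn, their method takes $O(2^mn)$ time. The alternative, sorting the samples on every interval, takes $O(n^2m\log m)$. For a related changepoint statistic, Pishchagina *et al.* (2023) handle all subsets of coordinates through one hull in dimension $m+1$. Their guarantees concern random data and are exponential in $m$. We know of no earlier exact algorithm for class discovery whose worst-case time is subquadratic in $n$ and polynomial in $m$.

This paper gives such an algorithm. In Section 2, we show that the best class for an interval can be recovered by thresholding, even when the threshold is applied imprecisely. In Section 3, we show that the sample sums cannot cross thresholds often as the endpoints move, since frequent crossings would produce a score above the optimum. This leads to an approximation scheme with running time $O(nm\,\delta^{-1}\log^4(1/\delta))$ (Theorem 1). In Section 4, the same algorithm finds the exact optimum in time $O(nm^3\log^4n)$ (Theorem 2). Both results hold for arbitrary input and need no conjecture.

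Section 5 treats the limits of these bounds. Every preselected family needs order $n\delta^{-2}$ intervals when $n^{-1/2}\le\delta\le1/4$, so the gain in Theorem 1 is beyond that approach. We then give a reduction from Orthogonal Vectors (Theorem 3). If that problem has no truly subquadratic algorithm, the exact bound $nm^3$ cannot be improved by a polynomial factor when $m=n^\gamma$, for any $0<\gamma\le1/3$. Under the same assumption, a scheme that is near-linear in the input size $nm$ cannot have a smaller exponent of $1/\delta$.

## 2. INTERVAL SCORES FOR CLASS DISCOVERY

In this section, we fix notation, prove a stability property of optimal classes, and describe two subroutines.

### 2.1. The optimization problem

Let $W=\{w_{s,i}\}$ be a real matrix, where $s$ ranges over a set $S$ of $m$ samples, $1\le i\le n$, and $n\ge2$. For integers $p\le q$, write $(p,q]=\{p+1,\dots,q\}$. For an interval $I$ and a class $C\subseteq S$, let $w(I,C)$ be the sum of the corresponding entries. For nonempty $I$ and $C$, put

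$$
\varphi(I,C)=\frac{w(I,C)}{\sqrt{|I||C|}},\qquad opt(I)=\max_C\varphi(I,C),\qquad \mathrm{Opt}=\max_I opt(I).
$$

If no entry is positive, a largest single entry is optimal. We therefore assume $\mathrm{Opt}>0$ throughout. We extend $W$ by zero probes on both sides. This does not change $\mathrm{Opt}$, because trimming the added probes from a pair of positive score can only raise its score. For all $I$ and $C$, including empty ones,

$$
w(I,C)\le \mathrm{Opt}\sqrt{|I||C|}. \tag{1}
$$

The prefix sums $P_s(t)=\sum_{i\le t}w_{s,i}$ are computed once, in $O(nm)$ time.

Running times count arithmetic operations and comparisons. Square roots are only a convenience: scores can be compared through their squares, and the spacing $g$ of Section 3 can be rounded down to a power of two. The bounds thus also hold on a word RAM when the entries are integers of logarithmic length.

### 2.2. Stability of the optimal class

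For a fixed interval, an optimal class consists of the samples with the largest sums (Lipson *et al.*, 2006; see Neill, 2012, for general scores). We need a quantitative form of this fact. For $x\in\mathbb R^S$, write $x(C)=\sum_{s\in C}x_s$.

**Lemma 1.** *Let $x\in\mathbb R^S$ have a positive entry, let $C^*$ maximize $x(C)/\sqrt{|C|}$, and put $k=|C^*|$ and $\theta=x(C^*)/(2k)$. Let $0\le\eta\le1/10$, and suppose that $C\subseteq S$ satisfies*

$$
x_s\ge(1-\eta)\theta\quad(s\in C),\qquad x_s\le(1+\eta)\theta\quad(s\notin C). \tag{2}
$$

*Then $C$ is nonempty and $x(C)/\sqrt{|C|}\ge(1-6\eta^2)\,x(C^*)/\sqrt k$. If $5\eta k<1$, then $C=C^*$.*

**Proof.** Scale $x$ so that $\theta=1$. Then $x(C^*)=2k$, and $x(D)\le2\sqrt{k|D|}$ for every $D\subseteq S$. Let $|C^*\setminus C|=\rho k$ and $|C\setminus C^*|=\sigma k$.

Taking $D=C^*\cap C$ gives

$$
(1+\eta)\rho k\ \ge\ x(C^*\setminus C)\ \ge\ 2k\left(1-\sqrt{1-\rho}\right)\ \ge\ k\left(\rho+\rho^2/4\right),
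$$

so $\rho\le4\eta$. In particular, $C$ is nonempty. Taking $D=C^*\cup C$ gives

$$
(1-\eta)\sigma k\ \le\ x(C\setminus C^*)\ \le\ 2k\left(\sqrt{1+\sigma}-1\right).
$$

Squaring $2+(1-\eta)\sigma\le2\sqrt{1+\sigma}$ yields $\sigma\le4\eta/(1-\eta)^2\le5\eta$. If $5\eta k<1$, the integers $\rho k$ and $\sigma k$ both vanish, and $C=C^*$.

In general, put $u=\sigma-\rho\ge-2/5$, so that $|C|=(1+u)k$. By (2),

$$
x(C)\ge k\bigl(2+u-\eta(\rho+\sigma)\bigr)\ge k(2+u-9\eta^2)\ge(1-6\eta^2)\,k(2+u).
$$

Finally, $k(2+u)\ge2k\sqrt{1+u}=2\sqrt{k|C|}$. ■

Taking $\eta=0$ shows that $C^*=\{s:x_s>\theta\}$.

### 2.3. Two subroutines

The first subroutine estimates the optimum from the dyadic intervals, a standard device in multiscale scanning.

**Lemma 2.** *A number $M$ with $M\le\mathrm{Opt}\le10M$ can be computed in $O(nm)$ time.*

**Proof.** Let $M$ be the best score of a pair $(D,C)$ in which $D\subseteq(0,n]$ is a dyadic interval and $|C|$ is a power of two. Then $0<M\le\mathrm{Opt}$. There are fewer than $2n$ such intervals. For each one, the totals of the $1,2,4,\dots$ largest sample sums are found in $O(m)$ time, by linear-time selection (Blum *et al.*, 1973) on sets of halving size.

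For an arbitrary nonempty class $C$, let $k$ be the largest power of two not exceeding $|C|$. Keeping the best $k$ samples of $C$ shows that

$$
w(D,C)\le\frac{|C|}{k}\,M\sqrt{|D|k}\le\sqrt2\,M\sqrt{|D||C|}.
$$

Every interval $I\subseteq(0,n]$ is a disjoint union of dyadic intervals, with at most two of each length. Summing over them gives $\varphi(I,C)\le2\sqrt2\,M/(1-2^{-1/2})<10M$. ■

The second subroutine is a simple case of the method of Bernholt *et al.* (2009). It uses the fact that, for $t\ge0$, the following region is convex:

$$
\Gamma_t=\{(z,y):z\ge0,\ y\le t\sqrt z\}.
$$

**Lemma 3.** *Let $A$ and $B$ each consist of $\ell$ consecutive nonnegative integers. Let $a$ and $b$ be real arrays on $A$ and $B$, with $a(0)+b(0)=0$ if $(0,0)\in A\times B$. In $O(\ell)$ time, one can find a pair $(i,j)\ne(0,0)$ in $A\times B$ that maximizes $(a(i)+b(j))/\sqrt{i+j}$, or report that no such ratio is positive.*

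**Proof.** The points $(i+j,\,a(i)+b(j))$ form the Minkowski sum of two planar sets that are sorted by first coordinate. The vertices of its convex hull are found in $O(\ell)$ time, by computing the two hulls and merging their edges. Let $t$ be the maximum of $0$ and the ratios at the vertices other than the origin. Then $\Gamma_t$ contains all the vertices, and hence all the points. ■

## 3. APPROXIMATION SCHEME

For each of a sequence of thresholds, the algorithm divides the pairs of endpoints into boxes on which a single class is consistent with the threshold. It then solves each box by Lemma 3. There are two parameters. The first, $0<\eta\le1/10$, controls the precision of the thresholds. The second, $\lambda$, controls the precision of the endpoints, and is either $0$ or a power of two not exceeding $1/16$.

### 3.1. A family of windows

For each power of two $L$ with $1\le L\le n$, put

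$$
h=\max(1,\lambda L),\qquad N=\frac{2L}{h},\qquad g=\frac{\eta M}{8}\sqrt{\frac Lm}. \tag{3}
$$

Both $h$ and $N$ are integer powers of two, $h$ divides $L$, and $N\ge2$. For each multiple $c$ of $L$ in $[0,n]$, the *window* $(c-2L,c+2L]$ is divided into $2N$ *cells* of $h$ probes. In this window we consider the intervals

$$
J(i,j)=(c-ih,\ c+jh],\qquad 0\le i,j<N.
$$

The sum of sample $s$ over $J(i,j)$ is $a_s(i)+b_s(j)$, where

$$
a_s(i)=P_s(c)-P_s(c-ih),\qquad b_s(j)=P_s(c+jh)-P_s(c).
$$

The next lemma adapts the rounding argument of Lipson *et al.* (2006, Lemma 2).

**Lemma 4.** *Let $(I^*,C^*)$ be an optimal pair. Some window has a nonempty interval $J=J(i,j)$ with*

$$
opt(J)\ge(1-2\sqrt\lambda)\,\mathrm{Opt}\qquad\text{and}\qquad opt(J)\sqrt{|J|}\ge M\sqrt L/2 .
$$

*If $\lambda=0$, one can take $J=I^*$.*

**Proof.** Write $I^*=(p,q]$ and choose $L$ with $L\le|I^*|<2L$. There is a multiple $c$ of $L$ in $[p,q]$. Rounding $p$ and $q$ toward $c$ to multiples of $h$ gives an interval $J=J(i,j)\subseteq I^*$. Each of the two discarded pieces has at most $h-1\le\lambda|I^*|$ probes. Applying (1) to these pieces,

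$$
w(J,C^*)\ge(1-2\sqrt\lambda)\,\mathrm{Opt}\sqrt{|I^*||C^*|}>0 .
$$

Hence $J$ is nonempty and $opt(J)\sqrt{|J|}\ge(1-2\sqrt\lambda)\,\mathrm{Opt}\sqrt{|I^*|}$. Both inequalities follow, since $|J|\le|I^*|$ and $\lambda\le1/16$. ■

### 3.2. The threshold search

Fix a window. A *block* is a set obtained from $\{0,\dots,N-1\}$ by repeated halving. A *box* of side $\ell$ is a product $X=A\times B$ of two blocks of size $\ell$. The box of side $N$ is the *root*, and each box of side $\ell>1$ splits into four children of side $\ell/2$. The extreme sums of sample $s$ on $X$ are

$$
\mathrm{lo}_s(X)=\min_Aa_s+\min_Bb_s,\qquad \mathrm{hi}_s(X)=\max_Aa_s+\max_Bb_s .
$$

The thresholds are the numbers $rg$, for integers $r\ge2$. We call the triple $(X,s,r)$ *open* if

$$
\mathrm{lo}_s(X)<(r-1)g\qquad\text{and}\qquad \mathrm{hi}_s(X)>(r+1)g. \tag{4}
$$

At the root the first condition always holds, because $a_s(0)+b_s(0)=0$. On a box of side $1$, no triple is open.

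**Algorithm 1.** Threshold Search

> **Input:** Matrix $W$, parameters $\eta$ and $\lambda$.
> **Output:** An interval and a class.
>
> 1. Compute $M$ by Lemma 2.
> 2. For each window:
>    - Tabulate the minimum and maximum of every $a_s$ and $b_s$ on every block.
>    - For each sample $s$ and each $r\ge2$ with $(r+1)g<\mathrm{hi}_s(\mathrm{root})$, put $s$ in a list $U_r$.
>    - For each nonempty $U_r$, call Search$(\mathrm{root},r,\emptyset,U_r)$.
> 3. Output the best recorded pair, trimmed to $(0,n]$.
>
> Search$(X,r,C,U)$, with arguments passed by value:
>
> 1. For each $s\in U$: if $\mathrm{lo}_s(X)\ge(r-1)g$, move $s$ from $U$ to $C$; otherwise, if $\mathrm{hi}_s(X)\le(r+1)g$, delete $s$ from $U$.
> 2. If $U\neq\emptyset$, call Search$(X',r,C,U)$ for each child $X'$ of $X$.
> 3. If $U=\emptyset$ and $C\ne\emptyset$, maximize $\varphi(J(i,j),C)$ over $X$ by Lemma 3, and record the pair if its score is positive.

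After step 1 of Search, each sample left in $U$ forms an open triple with $X$ and $r$. The recursion therefore ends at side $1$ or earlier.

**Lemma 5.** *The output of Algorithm 1 has score at least $(1-6\eta^2)(1-2\sqrt\lambda)\,\mathrm{Opt}$. If $\lambda=0$ and some optimal pair $(I^*,C^*)$ has $5\eta|C^*|<1$, the output is optimal.*

**Proof.** Take the window and the interval $J=J(i,j)$ of Lemma 4, and put $x_s=a_s(i)+b_s(j)$. Let $C'$ be an optimal class for $J$. When $\lambda=0$, take $J=I^*$ and $C'=C^*$. The threshold of Lemma 1 satisfies

$$
\theta=\frac{x(C')}{2|C'|}=\frac{opt(J)\sqrt{|J|}}{2\sqrt{|C'|}}\ge\frac M4\sqrt{\frac Lm}=\frac{2g}{\eta}.
$$

Thus $r=\lceil\theta/g\rceil$ is at least $2$, and

$$
(1-\eta)\theta\le(r-1)g,\qquad(r+1)g\le(1+\eta)\theta .
$$

Some sample has $x_s\ge2\theta>(r+1)g$, so $U_r$ is nonempty.

Follow the calls for this $r$ whose boxes contain $(i,j)$, until $U$ becomes empty. Let $C$ be the class at that point. Every sample in $C$ has $x_s\ge(r-1)g$. Every other sample was deleted or was never in $U_r$, and so has $x_s\le(r+1)g$. Hence (2) holds.

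By Lemma 1, $C$ is nonempty and $\varphi(J,C)\ge(1-6\eta^2)\,opt(J)$. Moreover, $C=C'$ if $5\eta|C'|<1$. The last call records a pair whose score is at least $\varphi(J,C)$. ■

### 3.3. Counting open triples

The running time is governed by the number of open triples. To bound it, fix a window and let $\tilde P_s$ be the function on the real interval $[c-2L,c+2L]$ that equals $P_s$ at cell boundaries and is linear between them. A *rise* is a sample $s$ together with a real subinterval $[t,t']$ such that $\tilde P_s(t')-\tilde P_s(t)=g$. Put

$$
H=\log_2N+2,\qquad K=\frac{8LH^2\,\mathrm{Opt}^2}{g^2}=O\!\left(m\,\eta^{-2}\log^2N\right), \tag{5}
$$

where the estimate uses (3) and Lemma 2. The proof of the next lemma uses the dyadic decomposition familiar from the Rademacher–Menshov inequality.

**Lemma 6.** *A collection of rises, in which the intervals belonging to any one sample have disjoint interiors, has at most $K$ members.*

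**Proof.** Take $R$ such rises. For each size $1,2,4,\dots,N$, partition the window into consecutive groups of that many cells. The interval of each rise splits into at most two groups of each size and at most two partial cells.

Fix a size. For a group $D$ of this size, let $C_D$ be the set of samples having a rise that uses $D$. A sample uses $D$ at most once, and $\sum_D|C_D|\le2R$. By (1) and the Cauchy–Schwarz inequality, these pieces have total increment

$$
\sum_Dw(D,C_D)\le\mathrm{Opt}\sum_D\sqrt{|D||C_D|}\le\mathrm{Opt}\sqrt{4L\cdot2R}, \tag{6}
$$

where $|D|$ is the number of probes in $D$.

Now consider the partial cells. The partial pieces of sample $s$ in a cell $D$ have total increment $\tau\,w(D,\{s\})$ for some $0\le\tau\le1$. Let $C_D$ consist of the samples that have such a piece and have $w(D,\{s\})>0$. The partial pieces in $D$ contribute at most $w(D,C_D)$, and again $\sum_D|C_D|\le2R$. So the bound (6) applies to them too.

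Adding the $H$ contributions gives $Rg\le H\,\mathrm{Opt}\sqrt{8LR}$, that is, $R\le K$. ■

Inequality (1) places no restriction on negative entries, so the sums may fall arbitrarily fast. We handle this by counting crossings of positive levels, as in the classical upcrossing argument: a sum that starts at zero must climb through a positive level before it can fall through it.

**Lemma 7.** *For each $\ell$, there are at most $4KN/\ell$ open triples whose box has side $\ell$.*

**Proof.** Let $f$ be a continuous piecewise linear function that starts at the value $0$. A *crossing* of a band $[eg,(e+1)g]$, for an integer $e\ge1$, is a closed interval such that $f$ takes the two boundary values of the band at its two ends and lies strictly inside the band in between. Distinct crossings, of the same band or of different bands, have disjoint interiors. The crossings of one band alternate in direction, and the first is upward. Hence at least half of all crossings are upward. Also, any interval on which $f$ takes a value at most $eg$ and a value at least $(e+1)g$ contains a crossing of that band.

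Say that an open triple $(A\times B,s,r)$ is of the first kind if

$$
\max_Aa_s+\min_Bb_s\le rg,
$$

and of the second kind otherwise.

*First kind.* Fix a block $A$ of size $\ell$. For each $s$, let $i_s$ maximize $a_s$ on $A$, and define

$$
f_s(t)=\tilde P_s(t)-\tilde P_s(c-i_sh),
$$

with $t$ increasing from $c-i_sh$ to $c+2L$. This function starts at $0$ and does not depend on $B$ or $r$. It satisfies $f_s(c+jh)=\max_Aa_s+b_s(j)$.

Let $(A\times B,s,r)$ be of the first kind. On the interval $[c+h\min B,\ c+h\max B]$, the function $f_s$ takes a value at most $rg$, and by (4) it takes a value above $(r+1)g$. So this interval contains a crossing of $[rg,(r+1)g]$. These intervals are disjoint for different $B$, so different triples give different crossings. The upward crossings of all the $f_s$ form a collection of rises as in Lemma 6. Hence at most $2K$ triples of the first kind involve $A$.

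*Second kind.* Fix a block $B$ of size $\ell$. Let $j_s$ minimize $b_s$ on $B$, and define

$$
f_s(t)=\tilde P_s(c+j_sh)-\tilde P_s(t),
$$

with $t$ decreasing from $c+j_sh$ to $c-2L$. Again $f_s$ starts at $0$, and $f_s(c-ih)=a_s(i)+\min_Bb_s$.

For a triple $(A\times B,s,r)$ of the second kind, $f_s$ takes a value above $rg$ and a value below $(r-1)g$ on $[c-h\max A,\ c-h\min A]$. This gives a crossing of $[(r-1)g,rg]$, where $r-1\ge1$. A crossing that is upward as $t$ decreases is a rise of $\tilde P_s$. As before, at most $2K$ triples of the second kind involve $B$.

There are $N/\ell$ choices for $A$ and $N/\ell$ choices for $B$, and the bound follows. ■

**Complexity.** In one window, the block minima and maxima take $O(Nm)$ time. After that, each value $\mathrm{lo}_s(X)$ or $\mathrm{hi}_s(X)$ takes constant time. The entries of the lists $U_r$ correspond to the open triples at the root, so the lists are built in $O(m+K)$ time.

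A call on a box $A\times B$ of side $\ell$ keeps the arrays $\sum_{s\in C}a_s$ on $A$ and $\sum_{s\in C}b_s$ on $B$. It copies them from its parent in $O(\ell)$ time and updates them in $O(\ell)$ time for each sample moved to $C$. The class itself is a linked list that shares its tail with the parent's list, so it is passed and recorded in constant time. Every call receives a nonempty list $U$. Its cost, including Lemma 3, is therefore $O(\ell|U|)$.

For $\ell<N$, each member of a received list forms an open triple with the parent box, and each such triple is passed to four children. By Lemma 7, the lists received at side $\ell$ have total size at most $8KN/\ell$. This bound also holds for $\ell=N$. Each of the $\log_2N+1$ sides thus costs $O(KN)$, and by (5) the window costs $O(Nm\,\eta^{-2}\log^3N)$.

There are at most $2n/L$ windows for each $L$, and $N/L=2/h$. Algorithm 1 therefore runs in time

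$$
O\!\left(nm\,\eta^{-2}\sum_L\frac{\log^3N}{h}\right), \tag{7}
$$

where $h$ and $N$ depend on $L$ through (3).

**Theorem 1.** *For $0<\delta\le1/2$ and any matrix with $\mathrm{Opt}>0$, a pair with score at least $(1-\delta)\,\mathrm{Opt}$ can be found deterministically in time $O(nm\,\delta^{-1}\log^4(1/\delta))$.*

**Proof.** Take $\eta=\sqrt\delta/10$, and let $\lambda$ be the largest power of two not exceeding $\delta^2/16$. Then $6\eta^2+2\sqrt\lambda\le\delta$, so Lemma 5 gives the required score. In (7), we have $N\le2/\lambda$. Also, $h=1$ for $O(\log(1/\lambda))$ values of $L$, after which $h$ doubles with $L$. Hence $\sum_L1/h=O(\log(1/\delta))$. ■

For fixed $\delta$, the time is $O(nm)$, which is linear in the size of the input.

## 4. FINDING THE OPTIMAL INTERVAL AND CLASS

By Lemma 1, a relative precision of order $1/m$ in the threshold identifies the optimal class exactly. This is so however small the gap between the best and the second-best score may be. No further algorithm is therefore needed.

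**Theorem 2.** *For any real matrix with $m$ samples and $n$ probes, a pair $(I,C)$ of maximum score can be found deterministically in time $O(nm^3\log^4n)$. If we are given an integer $k$ such that some optimal pair has at most $k$ samples, time $O(nmk^2\log^4n)$ suffices.*

**Proof.** The case without positive entries was settled in Section 2.1. Otherwise, run Algorithm 1 with $\lambda=0$ and $\eta=1/(10k)$, taking $k=m$ if no bound is given. By Lemma 5, the output is optimal. In (7), we have $h=1$ and $N\le2n$, and there are $O(\log n)$ values of $L$. ■

These are asymptotic worst-case bounds. The constants have not been optimized, and we have not tested the algorithm on data.

## 5. PERFORMANCE LIMITS AND HARD EXAMPLES

In Section 5.1, we give an unconditional limit for methods that scan a preselected family of intervals. In Section 5.2, we give a conditional limit for all algorithms.

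### 5.1. Preselected families

Suppose that a family of intervals, chosen independently of the data, always contains some $J$ with $opt(J)\ge(1-\delta)\,\mathrm{Opt}$. Take $m=1$ and any interval $I$ of length $L\ge2$. Give each probe of $I$ the value $1$, add $\sqrt L$ to its two end probes, and make all other entries very negative.

Then $I$ has score $\sqrt L+2$. A proper subinterval of length $\ell$ has score at most $\sqrt\ell+\sqrt{L/\ell}\le\sqrt L+1$, and all other intervals have negative score. So the family must contain $I$ whenever $\sqrt L+2<1/\delta$. For $n^{-1/2}\le\delta\le1/4$, it therefore has $\Omega(n\delta^{-2})$ members.

### 5.2. Arbitrary algorithms

In the Orthogonal Vectors problem (OV), we are given two lists of $Q$ vectors in $\{0,1\}^d$, and we ask whether some vector of the first list is orthogonal to some vector of the second. We use the OV conjecture in its moderate-dimension form (Gao *et al.*, 2017): there is no $\kappa>0$ for which OV can be solved in time $Q^{2-\kappa}d^{O(1)}$.

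By the reduction of Williams (2005), failure of this conjecture would give a satisfiability algorithm with exponential base below $2$ for CNF formulas of unrestricted clause width. The Strong Exponential Time Hypothesis, which concerns bounded width, was refuted in 2026, but that refutation is not known to give such an algorithm (see Kundu *et al.*, 2026). We state Theorem 3 as a reduction, so that it holds whatever the fate of the conjecture. In this subsection, the model is the word RAM with integer entries of logarithmic length.

The following lemma is proved in Appendix A.

**Lemma 8.** *Given integers $d\ge1$ and $q\ge2$ and two nonempty lists of at most $q^3$ vectors in $\{0,1\}^d$, one can construct, in time linear in its size, a matrix with $m=16d^3q+2d$ samples and $16d^3q^3$ probes such that:*

- *if there is no orthogonal pair, then $0<\mathrm{Opt}\le2/q$;*
- *if there is an orthogonal pair, then $\mathrm{Opt}\ge(1+m^{-2})\cdot2/q$.*

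*The entries are rationals of $O(\log(dq))$ bits, over a common denominator that depends only on $d$ and $q$.*

**Theorem 3.** *Fix $0<\gamma\le1/3$ and $\kappa>0$. Suppose that, on matrices with $m\le n^\gamma$, a pair of score at least $(1-\frac1{2m^2})\,\mathrm{Opt}$ can be found in time $O(n^{1+3\gamma-\kappa})$. Then OV can be solved in time $Q^{2-\kappa'}d^{O(1)}$ for some $\kappa'>0$.*

**Proof.** Let $Q\ge2$ and $q=\lceil Q^{2\gamma/(1+3\gamma)}\rceil$. Since $\gamma\le1/3$, we have $q^3=O(Q)$. Split each list into $O(Q/q^3)$ parts of at most $q^3$ vectors, and apply Lemma 8 to every pair of parts.

Place the resulting matrices side by side. Between consecutive matrices, insert one probe whose entries are all $-Z$, where the integer $Z$ exceeds the total absolute value of the entries of all the matrices. Every pair that uses an inserted probe has negative score.

There are now $O(d^3Q^2/q^3)$ probes and $m=O(d^3q)$ samples. Append zero probes, if necessary, so that $m\le n^\gamma$. The final length satisfies

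$$
n=O\!\left(d^{O(1)}\,Q^{2/(1+3\gamma)}\right).
$$

After clearing the denominator, the entries are integers of $O(\log n)$ bits.

Since $(1-\frac1{2m^2})(1+\frac1{m^2})>1$, the assumed algorithm returns a score above $2/q$, in the original scale, if and only if there is an orthogonal pair. The construction takes time $O(nm)=O(n^{1+\gamma})$. The total time is $O(n^{1+3\gamma-\min(\kappa,2\gamma)})$, which has the required form. ■

An exact algorithm meets the accuracy requirement of Theorem 3. Under the OV conjecture, Theorem 2 thus cannot be improved by a polynomial factor when $m=n^\gamma$ and $0<\gamma\le1/3$. Together, the three theorems determine all attainable exponents.

**Corollary 1.** *Assume the OV conjecture, and let $\mu,\nu\ge0$ be constants. Class discovery has a deterministic approximation scheme with running time $O(nm^\mu\delta^{-\nu}\,\mathrm{polylog}(nm/\delta))$ if and only if $\mu\ge1$ and $\mu+2\nu\ge3$.*

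**Proof.** Suppose both inequalities hold. If $\delta\le m^{-2}$, then $m^3\le m^\mu\delta^{-\nu}$, and we use Theorem 2. If $\delta>m^{-2}$, then $m/\delta\le m^\mu\delta^{-\nu}$, and we use Theorem 1. This last inequality is immediate for $\nu\ge1$, and for $\nu<1$ it follows from $\delta^{\nu-1}\le m^{2-2\nu}\le m^{\mu-1}$.

Conversely, consider a matrix with a single entry equal to $1$ and all others equal to $0$. For $\delta=1/2$, the output must be a submatrix of at most four entries that contains the $1$. Finding it requires reading $\Omega(nm)$ entries, so $\mu\ge1$. If $\mu+2\nu<3$, then running the scheme with $\delta=1/(2m^2)$ satisfies the hypothesis of Theorem 3 for $\gamma=1/3$, contradicting the conjecture. ■

The corollary concerns bounds of a single monomial form that hold for all $n$, $m$ and $\delta$. It does not exclude faster exact algorithms when $m$ is much larger than $n^{1/3}$, or faster schemes when $m$ is much larger than $\delta^{-1/2}$.

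## APPENDIX A. PROOF OF LEMMA 8

We build a matrix in which all intervals covering a central region have almost the same optimal score. The left endpoint selects a vector from the first list, the right endpoint selects one from the second, and their inner product breaks the tie.

**Construction.** Put

$$
k=4d^3q,\qquad \epsilon=\frac1{dq}=\frac{4d^2}{k}.
$$

The probes form a left flank of length $kq^2$, a middle of length $2kq^2$, and a right flank of length $kq^2$. By repeating vectors, write the two lists as $\alpha_i$ and $\beta_j$, with $0\le i,j\le kq^2$.

Let $I(i,j)$ consist of the middle, the $i$ probes to its left, and the $j$ probes to its right. Put

$$
u=i/q^2,\qquad v=j/q^2,\qquad z=2k+u+v .
$$

Then $0\le u,v\le k$ and $|I(i,j)|=q^2z$. We arrange that sample $s$ has sum $1+e_s$ over $I(i,j)$, where the *excess* $e_s$ is as follows.

| Samples | Number | Excess |
|---|---|---|
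| Core | $2k$ | $\frac1{2k}\left(z-\frac{u^2+v^2}{2k}-\epsilon\left(d-\frac12\right)\right)$ |
| Left ramp, $1\le t\le k$ | $k$ | $\left(u-t+\frac12\right)/k$ |
| Right ramp, $1\le t\le k$ | $k$ | $\left(v-t+\frac12\right)/k$ |
| Coordinate, two for each $1\le t\le d$ | $2d$ | $\epsilon(\alpha_{i,t}-\beta_{j,t})$ and $\epsilon(1-\alpha_{i,t})$ |

Each excess is a function of $i$ plus a function of $j$. We can therefore realize these sums by spreading the value for $i=j=0$ evenly over the middle and taking successive differences as the flank entries. The claims about size, construction time and bit length follow. Note that $4k\le m=4k+2d\le5k$.

**Intervals that contain the middle.** For $I=I(i,j)$ and a class $C$, let

$$
\Delta=w(I,C)-2\sqrt{z|C|}=\sum_{s\in C}e_s-z+\left(\sqrt z-\sqrt{|C|}\right)^2 .
$$

Then

$$
\varphi(I,C)=\frac2q\left(1+\frac{\Delta}{2\sqrt{z|C|}}\right). \tag{8}
$$

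A core sample has excess at least $1-1/(4k)$, because $u\ge u^2/(2k)$, $v\ge v^2/(2k)$ and $\epsilon d\le1/2$. In particular, $\mathrm{Opt}>0$. Every other sample has excess at most $1-1/(2k)$. By the remark after Lemma 1, an optimal class for $I$ contains all the core samples. We consider only such classes.

Suppose $C$ also contains $p$ left ramp samples, $p'$ right ramp samples, and $f$ coordinate samples. The total excess of its left ramp samples is at most

$$
\sum_{t=1}^p\frac{u-t+\frac12}{k}=\frac{u^2-(u-p)^2}{2k},
$$

and similarly on the right. For bits $\alpha$ and $\beta$, we have $\max(\alpha-\beta,0)+(1-\alpha)=1-\alpha\beta$. So the total excess of its coordinate samples is at most $\epsilon(d-\langle\alpha_i,\beta_j\rangle)$. Writing $E=(u-p)^2+(v-p')^2$ and adding the core excess, we obtain

$$
\Delta\le\epsilon\left(\frac12-\langle\alpha_i,\beta_j\rangle\right)-\frac E{2k}+\left(\sqrt z-\sqrt{|C|}\right)^2 . \tag{9}
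$$

Equality holds if $C$ takes the first $p$ and the first $p'$ samples of the two ramps, and exactly those coordinate samples whose excess is positive.

*Case 1: $\langle\alpha_i,\beta_j\rangle=0$.* Choose $C$ to attain equality in (9), with $p$ and $p'$ the integers nearest to $u$ and $v$. Then $E\le1/2$, so

$$
\Delta\ge\frac{2d^2}k-\frac1{4k}\ge\frac1k .
$$

Also $2\sqrt{z|C|}\le z+|C|\le9k$ and $9k^2\le m^2$. By (8), $\varphi(I,C)\ge(1+m^{-2})\cdot2/q$. This proves the second claim of the lemma.

*Case 2: $\langle\alpha_i,\beta_j\rangle\ge1$.* Both $z$ and $|C|$ are at least $2k$, and $z-|C|=(u-p)+(v-p')-f$ with $0\le f\le2d$. Hence

$$
\left(\sqrt z-\sqrt{|C|}\right)^2\le\frac{(z-|C|)^2}{8k}\le\frac{3(E+4d^2)}{8k}.
$$

Substituting in (9) gives

$$
\Delta\le-\frac{2d^2}k-\frac E{8k}+\frac{3d^2}{2k}<0,
$$

so $opt(I)<2/q$.

It remains to show that, when there is no orthogonal pair, no other interval scores above $2/q$.

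**Intervals within one flank.** Let such an interval $I$ have $q^2y$ probes, so that $q^{-2}\le y\le k$, and let $x_s$ be the sum of sample $s$ over $I$. The number $x_s$ is the change in $e_s$ when $u$ (or $v$) increases by $y$ within $[0,k]$.

For a core sample, $0\le x_s\le y/(2k)$. The samples of one ramp have $x_s=y/k$, and those of the other have $x_s=0$. For a coordinate sample, $|x_s|\le\epsilon$. Therefore

$$
\sum_sx_s^2\le\frac{y^2}{2k}+\frac{y^2}k+\frac2{dq^2}\le\frac{3y}2+2y<4y .
$$

By the Cauchy–Schwarz inequality, $w(I,C)\le2\sqrt{y|C|}$ for every class $C$. That is, $\varphi(I,C)\le2/q$.

**Intervals that contain part of the middle.** Any remaining interval $I$ consists of a proper part of the middle and a possibly empty piece $F$ of one flank, adjacent to the middle. Let $F'$ be the union of $F$ with the whole middle, and fix a class $C$.

Every sample is constant on the middle, so the point $(|I|,w(I,C))$ is a convex combination of $(|F|,w(F,C))$ and $(|F'|,w(F',C))$. When there is no orthogonal pair, the preceding cases place both of these points in the convex region $\Gamma_t$ with $t=2\sqrt{|C|}/q$. Hence $\varphi(I,C)\le2/q$, which completes the proof. ■

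## REFERENCES

Arias-Castro, E., Donoho, D.L., and Huo, X. 2005. Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* 51(7), 2402–2425.

Bernholt, T., Eisenbrand, F., and Hofmeister, T. 2009. Constrained Minkowski sums: A geometric framework for solving interval problems in computational biology efficiently. *Discrete Comput. Geom.* 42(1), 22–36.

Bernholt, T., and Hofmeister, T. 2006. An algorithm for a generalized maximum subsequence problem. *LATIN 2006*, LNCS 3887, 178–189.

Blum, M., Floyd, R.W., Pratt, V., Rivest, R.L., and Tarjan, R.E. 1973. Time bounds for selection. *J. Comput. Syst. Sci.* 7(4), 448–461.

Chan, H.P., and Walther, G. 2015. Optimal detection of multi-sample aligned sparse signals. *Ann. Statist.* 43(5), 1865–1895.

Gao, J., Impagliazzo, R., Kolokolova, A., and Williams, R. 2017. Completeness for first-order properties on sparse structures with algorithmic applications. *Proc. SODA 2017*, 2162–2181.

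Kundu, M., Panolan, F., Saurabh, S., Xue, J., and Zehavi, M. 2026. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668.

Lipson, D., Aumann, Y., Ben-Dor, A., Linial, N., and Yakhini, Z. 2006. Efficient calculation of interval scores for DNA copy number data analysis. *J. Comput. Biol.* 13(2), 215–228.

Neill, D.B. 2012. Fast subset scan for spatial pattern detection. *J. Royal Statist. Soc. B* 74(2), 337–360.

Pishchagina, L., Romano, G., Fearnhead, P., Runge, V., and Rigaill, G. 2023. Online multivariate changepoint detection: Leveraging links with computational geometry. arXiv:2311.01174.

Williams, R. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348(2–3), 357–365.
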